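\documentclass{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Spectra far inside the hypotrochoid]{On directed Husimi graphs with long cycles and spectra far inside the hypotrochoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cavity method predicts that the nontrivial spectrum of a random directed Husimi graph, with $c$ cycles of length $\ell$ through each vertex, is bounded by a hypotrochoid of radius about $\sqrt c$. We ask whether every large Husimi graph has a nontrivial eigenvalue of that size. This holds for diagonalizable adjacency matrices with bounded condition numbers, but it fails in general. For $\ell\ge 64$ and every prime power $c\ge\ell$ we construct arbitrarily large Husimi graphs of period $\ell$ whose eigenvalues, apart from the $\ell$ trivial ones, have modulus at most $c^{8/\sqrt\ell}$. No infinite family goes below $c^{1/\ell}$. For every fixed $c\ge2$ the best attainable radius tends to $1$ as $\ell\to\infty$, while the hypotrochoid tends to the circle of radius $\sqrt c$. Our graphs are expanders, but they are not locally Husimi trees.
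\end{abstract}

\maketitle

\section{Introduction}

The nontrivial eigenvalues of a graph set the asymptotic rate at which a random walk or an averaging process on it relaxes. It is therefore of interest to know how small they can be in a large graph of given degree. For undirected regular graphs the spectrum of the infinite tree plays two roles. It describes a typical graph, and by the Alon--Boppana theorem its edge is a barrier which no infinite family can beat \cite{Nilli}.

Boll\'e, Metz and Neri \cite{BMN,MNB} studied directed Husimi graphs, which are assembled from directed cycles of length $\ell$ with $c$ cycles through each vertex. With the cavity method they found that the spectrum of a typical graph is bounded by a hypotrochoid. They derived this for $\ell=3,4$ and conjectured it for all $\ell$. Such curves were later found in other ensembles with cyclic correlations \cite{ARS}. The hypotrochoid thus takes over the first role of the tree. We ask whether it also takes over the second: \emph{must every large directed Husimi graph have a nontrivial eigenvalue as far out as the hypotrochoid?}

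Without the constraint on cycles the corresponding question is well understood. The nontrivial spectral radius of a random $c$-regular directed graph tends to $\sqrt c$ \cite{Coste,HH}, see also \cite{BZ}. Parzanchevski \cite{Par} proved that $\sqrt c$ is a barrier for almost normal families. It is not a barrier in general, since all nontrivial eigenvalues of a de Bruijn graph vanish. Related examples are reviewed in \cite{MS}. However, a de Bruijn graph has $\Tr\bA^\ell=c^\ell$ whatever its size $N$, whereas a Husimi graph has $\Tr\bA^\ell\ge cN$. Walks on graphs made of cycles of bounded length resemble reversible walks in several respects \cite{Mathieu}, and for $\ell=2$ they are reversible. One might therefore expect the cycles to restore the barrier. We know of no earlier infinite family of such graphs which beats $\sqrt c$.

In this work we show that the barrier fails for long cycles, by almost the whole exponent. Let $\Lambda(\ell,c)$ be the smallest nontrivial spectral radius which arbitrarily large connected Husimi graphs can approach. We prove that
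\begin{equation}
c^{1/\ell}\le\Lambda(\ell,c)\le c^{8/\sqrt\ell}
\qquad\text{for prime powers } c\ge\ell\ge64,
\label{main1}
\end{equation}
and that
\begin{equation}
\lim_{\ell\to\infty}\Lambda(\ell,c)=1\qquad\text{for every integer } c\ge2.
\label{main2}
\end{equation}
The upper bound in (\ref{main1}) is below $\sqrt c$ once $\ell>256$. The hypotrochoid would give $\sqrt c$ in place of $1$ in (\ref{main2}).

First, we derive lower bounds by counting walks. These show that the hypotrochoid is a barrier for well-conditioned matrices. Then we construct the graphs behind the upper bounds, which are our main result. The construction combines two known devices. One is the use of strict convexity to make paths unique, which goes back to Behrend and to Ruzsa and Szemer\'edi \cite{Behrend,RS} and was used for layered directed graphs by Hesse \cite{Hesse}. The other is the Fourier analysis of linear actions which underlies the expanders of Margulis and of Gabber and Galil \cite{Mar,GG}.

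\section{Classes of graphs}

Throughout, $\ell\ge3$ and $c\ge2$ are fixed while the number $N$ of vertices tends to infinity. The adjacency matrix $\bA$ has $A_{xy}=1$ when there is an edge from $x$ to $y$. Below we first define Husimi graphs and the quantities to be compared. Second, we describe how to generate such graphs from group actions.

\subsection{Regular directed Husimi graphs}
We use the following graphs.
\begin{itemize}
\item An \emph{$(\ell,c)$-Husimi graph} is a finite simple directed graph in which every edge lies on exactly one directed cycle of length $\ell$, and every vertex lies on exactly $c$ such cycles. No condition is imposed on other cycles.
\item The \emph{Husimi tree} $\HH$ is the infinite connected graph made of directed $\ell$-cycles, $c$ at each vertex, which has no other cycles even when directions are ignored. A \emph{branch} is defined in the same way, except that its root lies on only $c-1$ cycles.
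\end{itemize}
In a Husimi graph all indegrees and outdegrees equal $c$. A connected Husimi graph $\cG$ is strongly connected and its period divides $\ell$. By the Perron--Frobenius theorem at most $\ell$ of its eigenvalues have modulus $c$. As in \cite{Par} we call these \emph{trivial}. We write $\lambda(\cG)$ for the largest modulus of the other eigenvalues, and set
\begin{equation}
\Lambda(\ell,c)=\lim_{N\to\infty}\ \inf\{\lambda(\cG):\ \cG \text{ is connected and has at least } N \text{ vertices}\},
\end{equation}
where $\cG$ runs over $(\ell,c)$-Husimi graphs.

The hypotrochoid of \cite{BMN} is the curve
\begin{equation}
\lambda_\ell(\vartheta)=s\,e^{i\vartheta}+\frac{c-1}{s^{\ell-1}}\,e^{-i(\ell-1)\vartheta},
\qquad (c-1)\sum_{j=1}^{\ell-1}s^{-2j}=1,\quad s>0.
\label{hypo}
\end{equation}
Its outer radius is $\lambda_\ell(0)$. The second equation gives $c-1<s^2<c$, and $s^2$ increases to $c$ as $\ell\to\infty$. In this limit the curve tends to the circle of radius $\sqrt c$.

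\subsection{Layered graphs from group actions}
Let $G$ be an abelian group of order $c$, and let $T_1,\dots,T_\ell$ be free actions of $G$ on a finite set $\Omega$. We define a graph with $\ell$ layers, in which the vertices of layer $j$ are the orbits of $T_j$. Each $\omega\in\Omega$ contributes one directed cycle, which visits the $\ell$ orbits of $\omega$ in order. Every vertex lies on $c$ of these cycles, and $N=\ell|\Omega|/c$. On functions on $\Omega$ we define
\begin{equation}
E_jf=\frac1c\sum_{g\in G}f\circ T_j(g),\qquad M=E_1E_2\cdots E_\ell .
\end{equation}
Thus $M$ is the transition operator of one \emph{sweep}, in which the steps $T_1(g_1),\dots,T_\ell(g_\ell)$ are applied in turn with independent uniform increments $g_j$.

\begin{lemma}\label{layer}
The nonzero eigenvalues of $\bA$ are, with multiplicities, all the $\ell$-th roots of the nonzero eigenvalues of $c^\ell M$. If
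\begin{equation}
T_\ell(g_\ell)\cdots T_1(g_1)\,\omega=\omega\quad\text{only for}\quad g_1=\dots=g_\ell=0,
\label{unique}
\end{equation}
then the graph is an $(\ell,c)$-Husimi graph.
\end{lemma}

\begin{proof}
A walk which enters layer $j$ along the cycle $\omega$ leaves it along the cycle $T_j(g)\omega$ for a unique $g$. Hence closed walks of length $\ell m$ starting in layer $1$ correspond to choices of $\omega$ and of increments for $m$ sweeps which return to $\omega$. This gives $\Tr\bA^{\ell m}=\ell c^{\ell m}\Tr M^m$. All other positive powers of $\bA$ have trace zero, and the first claim follows.

Under (\ref{unique}) the only closed walks of length $\ell$ are the cycles $\omega$. In particular there are no parallel edges, since exchanging two of them would produce another such walk.
\end{proof}

\section{Lower bounds from the Husimi tree}

In this section we proceed in two steps. First, we count walks on $\HH$. Then we transfer the counts to finite graphs by the usual trace argument.

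\subsection{Walks on the tree}
Let $F(\zeta)=\sum_mF_m\zeta^m$, where $F_m$ is the number of closed walks of length $\ell m$ at the root of a branch. Such a walk is a sequence of excursions. Each excursion goes around one of $c-1$ cycles, with a closed walk in a branch inserted at each of the other $\ell-1$ vertices. Therefore $F=1/(1-(c-1)\zeta F^{\ell-1})$, and by Lagrange inversion
\begin{equation}
F=1+(c-1)\zeta F^\ell,\qquad F_m=\frac{(c-1)^m}{(\ell-1)m+1}\binom{\ell m}{m}.
\label{fuss}
\end{equation}
It follows that
\begin{equation}
\rho_*:=\lim_{m\to\infty}F_m^{1/(\ell m)}=\frac{\ell}{\ell-1}\big[(c-1)(\ell-1)\big]^{1/\ell}\ \ge\ (c\ell)^{1/\ell}.
\end{equation}
Up to normalization, this is the constant which Friedman and Wigderson found for regular hypertrees \cite{FW}.

The hypotrochoid appears when walks are counted in mean square, as in Lehner's computation of spectra on free products \cite{Lehner}. Let $w_m(y)$ be the number of walks of length $m$ in $\HH$ from a fixed vertex $o$ to $y$. We claim that
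\begin{equation}
\limsup_{m\to\infty}\|w_m\|_2^{1/m}\ge z:=\lambda_\ell(0).
\label{l2}
\end{equation}
For $\zeta=z^{-\ell}$ the number $z/s=1+(c-1)s^{-\ell}$ solves the first equation in (\ref{fuss}). The inequality of arithmetic and geometric means, applied to (\ref{hypo}), gives $s^\ell\ge(c-1)(\ell-1)$. This says that the convex function $F\mapsto1+(c-1)\zeta F^\ell$ has slope at most one at $z/s$. So $z/s$ is the smallest positive solution, and hence it equals $F(z^{-\ell})$.

Let $|y|$ be the length of the shortest directed path from $o$ to $y$. After each edge of this path we may insert a closed walk in the branch which avoids that edge. Decomposing at last visits shows that the resulting walks are distinct, so
\[
\sum_m z^{-m}w_m(y)\ge\big(F(z^{-\ell})/z\big)^{|y|}=s^{-|y|}.
\]
By (\ref{hypo}) we have $\sum_ys^{-2|y|}\ge\sum_{n\ge0}\big[(c-1)\sum_{j=1}^{\ell-1}s^{-2j}\big]^n=\infty$. Hence $\sum_mz^{-m}\|w_m\|_2$ diverges, which proves (\ref{l2}).

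\subsection{The bounds for finite graphs}

\begin{theorem}\label{lower}
Consider a sequence of connected $(\ell,c)$-Husimi graphs with $N\to\infty$.
\begin{itemize}
\item[(a)] We have $\liminf\lambda(\cG)\ge\rho_*$.
\item[(b)] If $\bA=SDS^{-1}$ with $D$ diagonal and $\|S\|\,\|S^{-1}\|\le\kappa$ for a fixed $\kappa$, then $\liminf\lambda(\cG)\ge\lambda_\ell(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
For each vertex $x$ there is a map $\HH\to\cG$ which sends $o$ to $x$, and which sends the cycles at each vertex bijectively to the $\ell$-cycles at its image. Thus $[\bA^m]_{xx'}$ is the sum of $w_m$ over the preimages of $x'$. We obtain
\begin{align*}
NF_m&\le\Tr\bA^{\ell m}\le\ell c^{\ell m}+N\lambda(\cG)^{\ell m},\\
N\|w_m\|_2^2&\le\sum_{x,x'}[\bA^m]_{xx'}^2\le\kappa^2\big(\ell c^{2m}+N\lambda(\cG)^{2m}\big),
\end{align*}
the last inequality under the hypothesis of (b). We divide by $N$, and let first $N$ and then $m$ tend to infinity.
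\end{proof}

For large $c$ the two bounds are of order $c^{1/\ell}$ and $c^{1/2}$. Any family which enters the range between them must be far from normal.

\section{Spectral analysis of graphs which beat the hypotrochoid}

The construction and its analysis take five steps. First, we build a counter which records whether a walk has changed cycles anywhere within $r$ consecutive layers. Second, we introduce linear maps, to be driven by the counter, whose products rarely have a fixed vector. Next, we assemble the graph. Then we bound its spectrum by Fourier analysis. Finally, we choose the parameters.

Let $q$ be a prime power dividing $c$, and let $G=\FF_q\times\ZZ/(c/q)\ZZ$ as an additive group. We fix integers $k\ge3$, $r\ge1$ and $h,d,D\ge0$, put $p=2h+4$ and $\Delta=D+2d$, and assume
\begin{equation}
c^h\ge r,\qquad q^D\ge c^p,\qquad q^{d+1}\ge k,\qquad \ell\ge k(r+\Delta)+p.
\label{param}
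\end{equation}
The layers will contain $k$ blocks of length $r$, and each block will require $\Delta$ further layers. The gain comes from the fact that $\Delta$ can be much smaller than $r$.

\subsection{The counter}
We number the elements $a\in G$ by integers $\bar a\in\{0,\dots,c-1\}$ and put
\[
X=\ZZ/c^{h+1}\ZZ\times\ZZ/c^{h+2}\ZZ,\qquad \nu(a)=(\bar a,\bar a^2)\in X.
\]
A \emph{label} is a pair $\tau=(a,x)\in G\times X$. There are $c^p$ labels. For $j=1,\dots,r$ the formula
\begin{equation}
S_j(g)(a,x)=\big(a+g,\ x+j\nu(a)-j\nu(a+g)\big)
\end{equation}
defines an action of $G$ on the labels.

\begin{lemma}\label{counter}
For every label $\tau$, we have $S_r(g_r)\cdots S_1(g_1)\tau=\tau$ if and only if $g_1=\dots=g_r=0$.
\end{lemma}

\begin{proof}
Let $\tau=(a_0,x)$ and $a_j=a_0+g_1+\dots+g_j$. The total change of $x$ is
\[
\sum_{j=1}^rj\big[\nu(a_{j-1})-\nu(a_j)\big]=\sum_{j=0}^{r-1}\big[\nu(a_j)-\nu(a_r)\big].
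\]
Suppose that it vanishes. Then the integers $\sum_{j<r}(\bar a_j-\bar a_r)$ and $\sum_{j<r}(\bar a_j^2-\bar a_r^2)$ are divisible by $c^{h+1}$ and $c^{h+2}$, respectively. Their absolute values are below $rc$ and $rc^2$, so both are zero. Hence $\sum_{j<r}(\bar a_j-\bar a_r)^2=0$ and all $a_j$ are equal. The converse is clear.
\end{proof}

\subsection{Products of transvections}
Let $R=\FF_q[t]$. By (\ref{param}) we can choose distinct polynomials $\theta_1,\dots,\theta_k$ of degree at most $d$. We can also assign to the labels distinct polynomials $P_\tau\in tR$ of degree at most $D$. For $\xi=(\xi',\xi'')\in R^2$ and $P\in tR$ we define
\begin{equation}
\eta_i=(1,\theta_i),\qquad \phi_i(\xi)=\xi''-\theta_i\xi',\qquad u_i(P)\xi=\xi+P\phi_i(\xi)\,\eta_i .
\end{equation}
Since $\phi_i(\eta_i)=0$, we have $u_i(P)\in SL_2(R)$ and $u_i(P)u_i(Q)=u_i(P+Q)$. We call $u_i(P)$ a \emph{letter of index $i$}, and we call it \emph{active} if $P\ne0$. The next lemma is a form of the classical degree argument for $SL_2(\FF_q[t])$, see \cite{Nagao}.

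\begin{lemma}\label{pingpong}
A product of at least two active letters, in which cyclically adjacent letters have different indices, fixes no nonzero vector of $R^2$.
\end{lemma}

\begin{proof}
A fixed vector gives a periodic sequence $\xi_j=u_{i_j}(P_j)\xi_{j-1}$. Put $f_j=\phi_{i_j}(\xi_{j-1})=\phi_{i_j}(\xi_j)$. Then
\[
f_{j+1}-f_j=(\theta_{i_j}-\theta_{i_{j+1}})\,\xi_j',\qquad \xi_j'-\xi_{j-1}'=P_jf_j .
\]
Suppose that the $f_j$ are not all zero, and let $\delta$ be their largest degree. The first relation gives $\deg\xi_j'\le\delta$ for all $j$. Since $\deg P_j\ge1$, this contradicts the second relation at an index with $\deg f_j=\delta$. So all $f_j$ vanish. The first relation now gives $\xi_j'=0$, and then $\xi_j''=f_j=0$.
\end{proof}

\begin{lemma}\label{few}
Consider a product of $mk$ letters whose indices are $1,\dots,k$ repeated $m$ times. If it fixes a nonzero vector, then at most $2m$ of its letters are active.
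\end{lemma}

\begin{proof}
Rotating the word conjugates the product, so we may regard the word as cyclic. We use induction on $m$. If at most one letter is active there is nothing to prove. Otherwise, by Lemma \ref{pingpong}, some active letter $u$ has the same index as the next active letter. In particular $m\ge2$. The $k-1$ letters after $u$ are then inactive, and they are followed by a letter $u'$ with the same index as $u$. We replace these $k+1$ letters by the single letter $uu'$. The new cyclic word has the same form with $m-1$ in place of $m$, it still fixes a nonzero vector, and it has lost at most two active letters.
\end{proof}

To obtain finite graphs we restrict the degrees. Let $n>d$, let $R_n$ be the space of polynomials of degree less than $n$, and put $d_i=\max(0,\deg\theta_i)$. We define the $\FF_q$-spaces
\begin{equation}
W=R_n\times R_n,\qquad W_i=W+R_{n+\Delta-d_i}\,\eta_i .
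\end{equation}
Since $W\cap R\eta_i=R_{n-d_i}\eta_i$, the space $W$ has codimension $\Delta$ in $W_i$. For $\xi\in W_i$ we have $\deg\phi_i(\xi)<n+d_i$. As $D+d_i\le\Delta-d_i$, every letter $u_i(P)$ with $\deg P\le D$ maps $W_i$ bijectively to itself.

\subsection{The graphs}
We take
\begin{equation}
\Omega=G^\ell\times W^*,
\end{equation}
where $W^*$ is the dual space. A state thus consists of $\ell$ \emph{registers}, one for each step of a sweep, and a linear form $v$ on $W$. The first $\ell-kr$ steps are called \emph{reset steps}. The remaining \emph{counter steps} are divided into $k$ consecutive blocks of length $r$.

By (\ref{param}) there are at least $p+k\Delta$ reset registers. We use $p$ of them to store a label $\tau$, through any fixed bijection. For each block $i$ we set aside $\Delta$ others, and call their $\FF_q$-components \emph{buffer $i$}. We fix a basis of a complement of $W$ in $W_i$ and read buffer $i$ as the values of a linear form on this basis. In this way $v$ and buffer $i$ together are identified with a form $y_i\in W_i^*$ which extends $v$.

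The actions $T_j(g)$ are as follows.
\begin{itemize}
\item A reset step adds $g$ to its own register and changes nothing else.
\item Step $j$ of block $i$ adds $g$ to its own register and makes the replacements
\begin{equation}
\tau\mapsto\tau'=S_j(g)\tau,\qquad y_i\mapsto y_i\circ u_i(P_{\tau'}-P_\tau).
\label{step}
\end{equation}
\end{itemize}
The differences $P_{\tau'}-P_\tau$ telescope, so each step is an action of $G$. It is free because it adds $g$ to its own register.

We check condition (\ref{unique}). The register of a counter step is changed by no other step. Hence, if a sweep returns to its initial state, all counter increments are zero. The counter steps then act as the identity, so all reset increments are zero as well. By Lemma \ref{layer} we obtain an $(\ell,c)$-Husimi graph $\cG_n$ with
\begin{equation}
N=\ell\,c^{\ell-1}q^{2n}
\end{equation}
vertices.

\subsection{The spectrum in the Fourier basis}
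The product of the operators $E_j$ over the reset steps is the average over all reset registers. So the range of $M$ lies in the space $\mathcal F$ of functions which depend only on $v$ and on the counter registers $\mathbf z\in G^{kr}$. The nonzero eigenvalues of $M$ are those of its restriction to $\mathcal F$.

Let $\psi$ be a nontrivial additive character of $\FF_q$. A basis of $\mathcal F$ is given by
\begin{equation}
f_{\chi,\xi}(\mathbf z,v)=\chi(\mathbf z)\,\psi(v(\xi)),
\end{equation}
where $\chi$ is a character of $G^{kr}$ and $\xi\in W$.

Consider one sweep. After the reset steps, the label $\tau_0$ and the $k$ buffers are uniform and independent. They are also independent of the uniform counter increments $\mathbf g\in G^{kr}$. Let $\tau_i$ and $v_i$ be the label and the form on $W$ after block $i$, with $v_0=v$. By (\ref{step}),
\begin{equation}
v_i(\xi)=y_i(U_i\xi),\qquad U_i=u_i(P_{\tau_i}-P_{\tau_{i-1}}),
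\end{equation}
where $y_i$ is the extension of $v_{i-1}$ given by the fresh buffer $i$. The letters $U_i$ depend only on $\tau_0$ and $\mathbf g$. Averaging over buffer $i$ with everything else fixed therefore gives, for $\xi\in W$,
\begin{equation}
\big\langle\psi(v_i(\xi))\big\rangle_{\text{buffer }i}=
\begin{cases}\psi(v_{i-1}(U_i\xi)),&U_i\xi\in W,\\ 0,&U_i\xi\notin W.\end{cases}
\label{kill}
\end{equation}
A frequency which leaves $W$ is thus removed exactly. Applying (\ref{kill}) for $i=k,\dots,1$ we find
\begin{equation}
Mf_{\chi,\xi}=\big\langle\chi(\mathbf g)\,I\,f_{\chi,U_1\cdots U_k\xi}\big\rangle_{\tau_0,\mathbf g},
\label{fourier}
\end{equation}
where $I=1$ if $U_i\cdots U_k\xi\in W$ for every $i$, and $I=0$ otherwise.

Equation (\ref{fourier}) splits $\mathcal F$ into two invariant subspaces.
\begin{itemize}
\item For $\xi=0$ we have $Mf_{\chi,0}=\langle\chi(\mathbf g)\rangle f_{\chi,0}$. The trivial character gives the eigenvalue $1$, and all others give $0$.
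\item Let $M'$ be the restriction of $M$ to the span of the $f_{\chi,\xi}$ with $\xi\ne0$. Iterating (\ref{fourier}) gives
\begin{equation}
\big|\Tr (M')^m\big|\le c^{kr}\sum_{\xi\in W\setminus\{0\}}\operatorname{Prob}(U\xi=\xi),
\label{trace}
\end{equation}
where $U$ is the product of the $mk$ letters of $m$ independent sweeps.
\end{itemize}

By Lemma \ref{counter}, a letter is inactive exactly when all $r$ increments of its block vanish. These events are independent and have probability $c^{-r}$. By Lemma \ref{few}, the event $U\xi=\xi$ requires at least $m(k-2)$ of them. Hence
\[
\operatorname{Prob}(U\xi=\xi)\le\binom{mk}{2m}c^{-rm(k-2)}\le\Big[(ek/2)^2c^{-r(k-2)}\Big]^m .
\]
The spectral radius of $M'$ equals $\limsup_m|\Tr(M')^m|^{1/m}$. In this limit the prefactor and the number of terms in (\ref{trace}) disappear, and with them all dependence on $n$. So this radius is at most $2k^2c^{-r(k-2)}$.

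If this bound is less than one, Lemma \ref{layer} shows that the only eigenvalues of $\bA$ of modulus $c$ are the simple eigenvalues $ce^{2\pi ij/\ell}$. In particular $\cG_n$ is connected. We have proved the following.

\begin{proposition}\label{prop}
Assume (\ref{param}) and $2k^2<c^{(k-2)r}$. For every $n>d$ the graph $\cG_n$ is a connected $(\ell,c)$-Husimi graph of period $\ell$, and
\begin{equation}
\lambda(\cG_n)^\ell\le2k^2\,c^{\,\ell-(k-2)r}.
\label{bound}
\end{equation}
\end{proposition}

In appendix \ref{app} we show that the undirected graphs underlying the $\cG_n$ form a family of expanders. In this respect they differ from de Bruijn graphs, whose edge expansion tends to zero \cite{MS}.

\subsection{The spectral radius for long cycles}
It remains to balance the number of blocks against their length.

\begin{theorem}\label{upper}
Let $q$ be the largest prime power dividing $c$, and let $b=\lceil\log_q(c\ell)\rceil$. In each of the following cases there is a sequence of connected $(\ell,c)$-Husimi graphs $\cG_n$ of period $\ell$, with $N\to\infty$, whose underlying undirected graphs are expanders and which satisfy the stated bound.
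\begin{itemize}
\item[(a)] If $c$ is a prime power and $c\ge\ell\ge64$, then $\lambda(\cG_n)\le c^{8/\sqrt\ell}$.
\item[(b)] If $c\ge2$ is arbitrary and $\ell\ge121\,b$, then $\lambda(\cG_n)\le c^{10\sqrt{b/\ell}}$.
\end{itemize}
\end{theorem}

\begin{proof}
We write the right-hand side of (\ref{bound}) as $c^Y$, with
\[
Y=(\ell-kr)+2r+\log_c(2k^2).
\]
The second hypothesis of Proposition \ref{prop} is that $Y<\ell$.

(a) We take $h=1$, $d=0$ and $D=6$, so that $p=\Delta=6$, and
\[
k=\big\lceil\sqrt{2\ell/7}\,\big\rceil,\qquad r=\big\lfloor(\ell-6)/k\big\rfloor-6 .
\]
For $\ell\ge64$ we have $k\ge3$, $1\le r\le c$ and $2k^2\le\ell\le c$, so (\ref{param}) holds. Moreover $\ell-kr\le7k+5$ and $2r\le2\ell/k-12$. Therefore
\[
Y\le7k+2\ell/k-6\le2\sqrt{14\ell}+1<8\sqrt\ell\le\ell .
\]

(b) We take $h=\lceil\log_c\ell\rceil$. Then $c^p<c^6\ell^2\le q^{6b}$, and in particular $p\le6b$. We may thus take $D=6b$ and $d=b$, so that $\Delta=8b$. With $\mu=\sqrt{\ell/b}\ge11$ we put
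\[
k=\lceil\mu/2\rceil,\qquad r=\big\lfloor(\ell-6b)/k\big\rfloor-8b .
\]
Then $k\ge3$, $1\le r\le\ell$ and $2k^2\le\ell\le q^b$, so (\ref{param}) holds. Moreover $\ell-kr\le6b+9bk$ and $2r\le4b\mu$. Therefore
\[
Y\le b\,(16+\tfrac{17}{2}\mu)\le10\,b\mu=10\sqrt{b\ell}<\ell . \qedhere
\]
\end{proof}

Theorems \ref{lower}(a) and \ref{upper}(a) give (\ref{main1}). For fixed $c$ we have $b=O(\log\ell)$, so Theorem \ref{upper}(b) and $\rho_*\ge1$ give (\ref{main2}).

For $c\ge\ell\ge300$, equation (\ref{hypo}) shows that the hypotrochoid encloses the disc of radius $\sqrt c-1$, while $c^{8/\sqrt\ell}<c^{0.47}<\sqrt c-1$. For prime powers $c$ in this range the whole nontrivial spectrum of $\cG_n$ therefore lies strictly inside the curve, uniformly in $n$.

\section{Conclusion}

We have shown that the hypotrochoid is an Alon--Boppana barrier for well-conditioned Husimi graphs, but that it is not one for general Husimi graphs with long cycles. The cycles do force nontrivial eigenvalues of modulus about $c^{1/\ell}$ or more. For fixed $c$ this bound and our construction have the same limit as $\ell\to\infty$.

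Our graphs do not contradict the cavity calculation of \cite{BMN}, which assumes that the neighbourhood of a typical vertex is that of $\HH$. Two consecutive reset steps commute, so $\cG_n$ contains many undirected cycles of length four. We do not know whether graphs which are locally Husimi trees can beat the hypotrochoid, nor whether aperiodic graphs can.

Two quantitative questions also remain. Our bounds leave the best exponent for large prime powers $c$ between $1/\ell$ and $8/\sqrt\ell$. They also leave open whether the hypotrochoid is a barrier for short cycles, in particular for triangles.

\appendix
\section{Expansion of the underlying undirected graphs}\label{app}

Let $\Phi$ be a real function on the vertices of $\cG_n$ with mean zero and mean square one. Let $\delta^2$ be the mean of $(\Phi(x)-\Phi(x'))^2$ over the edges. We show that $\delta$ is bounded below independently of $n$, which is the required spectral gap. Norms on $\Omega$ refer to the uniform probability measure, and implied constants do not depend on $n$.

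Let $f_j(\omega)$ be the value of $\Phi$ at the $T_j$-orbit of $\omega$. This function is invariant under $T_j$, and $\|f_j-f_1\|=O(\delta)$. So every $T_j(g)$ moves $f_1$ by $O(\delta)$. Let $f\in\mathcal F$ be the average of $f_1$ over the reset registers. Then $\|f-f_1\|=O(\delta)$. Consequently $f$ has norm $1+O(\delta)$ and mean $O(\delta)$, and every $T_j(g)$ moves it by $O(\delta)$.

We expand $f=\sum\hat f(\chi,\xi)f_{\chi,\xi}$ and set $\hat f(\chi,\xi)=0$ for $\xi\in R^2\setminus W$. Fix a block $i$, a label $\tau$, and increments $\mathbf g$ which vanish outside block $i$. Let $U$ be the letter which this block produces from $\tau$. The states with label $\tau$ form a fraction $c^{-p}$ of $\Omega$. On this set the functions $\chi(\mathbf z)\psi(y_i(\xi))$ with $\xi\in W_i$ are orthonormal for the conditional measure, and the block sends $f_{\chi,\xi}$ to $\chi(\mathbf g)\chi(\mathbf z)\psi(y_i(U\xi))$. Hence
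\begin{equation}
\sum_\chi\sum_{\xi\in R^2}\big|\chi(\mathbf g)\hat f(\chi,\xi)-\hat f(\chi,U\xi)\big|^2=O(\delta^2).
\label{almost}
\end{equation}

Every nontrivial $\chi$ has $\chi(\mathbf g)\ne1$ for some such $\mathbf g$. So $\hat f(\chi,0)=O(\delta)$ for all $\chi$, the coefficient of the trivial character being the mean of $f$.

For $\xi\ne0$ put $\alpha(\xi)=(\sum_\chi|\hat f(\chi,\xi)|^2)^{1/2}$. By (\ref{almost}) we have $\|\alpha\circ U-\alpha\|_2=O(\delta)$. Choose one active letter $U$ from each of three blocks, independently of $n$. By Lemma \ref{pingpong} they generate a free product $\Gamma$ of three nontrivial cyclic groups, which is not amenable. The stabilizer in $SL_2(R)$ of a nonzero vector is abelian.

We now use a standard fact \cite[Theorems F.3.5 and G.3.2]{BHV}. If a finitely generated nonamenable group acts on a set with amenable stabilizers, then there is an $\varepsilon>0$ such that every square-summable function $\alpha$ on that set is moved by at least $\varepsilon\|\alpha\|_2$ by one of the generators. Applied to the action of $\Gamma$ on $R^2\setminus\{0\}$, this gives $\|\alpha\|_2=O(\delta)$. Altogether $\|f\|=O(\delta)$. Since $\|f\|=1+O(\delta)$, the number $\delta$ is bounded below.

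\end{document}
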